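\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\dd{\mathbf{d}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\ep{\varepsilon}

\title{Mean Field Games of Controls with Non-Monotone Aggregates:\\
Existence under Generic or Rough Exogenous Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cardaliaguet and Lehalle proved that a mean field game of controls with a
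possibly degenerate diffusion has a solution if its drift is separated and its
cost is monotone. We let the data depend, in addition, on finitely many bounded
aggregates of the states and controls, shifted by an exogenous flow. This
dependence need not be monotone, separated or small, and the instantaneous
consistency condition may have a continuum of solutions.

Under the regularity assumptions of Cardaliaguet and Lehalle, and a Lipschitz
condition if there are several aggregates, the PDE system has a solution for a
dense $G_\delta$ set of continuous exogenous flows. Their theorem is the case
with no aggregate.

We then take the exogenous flow to be a common noise. For bounded Lipschitz
interactions, data with bounded space derivatives and a uniformly strict optimal
control, a weak equilibrium exists for a fractional Brownian noise of any
positive amplitude and any Hurst index below $1/2$. The statement is false at
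index $1/2$: we construct a game with Brownian noise and no weak equilibrium.
\end{abstract}

\section{Introduction}

Traders react to the net order flow, and they also produce it. If they prefer to
trade against the crowd, only one flow is consistent with their reactions at a
given instant. If they prefer to follow it, many flows can be consistent. This
multiplicity threatens the existence of a dynamic equilibrium, because
approximate equilibria may switch faster and faster between the consistent
flows. Part of the flow, however, comes from participants who are not strategic.
We show that this exogenous part restores existence when it is irregular enough,
however small it is.

We use the language of Mean Field Games (MFG), due to Lasry and Lions \cite{LL}
and to Huang, Malham\'e and Caines \cite{HMC}. Games in which the agents interact
through the joint law $\mu_t$ of their states and controls are called extended
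MFG \cite{GV} or MFG of controls. Our starting point is the existence theorem of
Cardaliaguet and Lehalle \cite[Theorem 5.1]{CL}, which allows a degenerate
diffusion. It requires the drift to separate the control from $\mu_t$, and the
cost to be monotone in $\mu_t$. These conditions make $\mu_t$ a single-valued
continuous function of the law of the states and co-states.

The later general results known to us keep a structure which plays the same role.
Kobeissi uses a contraction \cite{K1} or monotonicity \cite{K2}. Graber, Mullenix
and Pfeiffer \cite{GMP} use a convex potential. Jackson and M\'esz\'aros
\cite{JM} solve the master equation with common noise under monotonicity
conditions. Li, Liao, Liu and Mou \cite{LLLM} study the instantaneous fixed point
itself, under displacement monotonicity or contraction. The probabilistic results
of Carmona and Lacker \cite{CLa} and of Djete \cite{D1,D2} assume a
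non-degenerate diffusion and a cost which separates the control from the law of
the controls. The equilibria of \cite{D1,D2} are moreover measure-valued or
approximate.

Here the data depend on $\mu_t$ and on an aggregate
$z_t=\xi_t+\Psi(t,\mu_t)\in\R^k$, where $\Psi$ is bounded and $\xi$ is the
exogenous flow. We ask that the instantaneous problem be uniquely solvable
\emph{when $z$ is frozen}. This is automatic if the controls interact only
through $z$. On the dependence in $z$ we make only regularity assumptions.
Section \ref{sec:model} describes the model and builds a rule which selects one
instantaneous equilibrium. This rule is discontinuous, and the work consists in
showing that the game spends no time at its discontinuities.

In Section \ref{sec:generic} we do so for a generic deterministic $\xi$, under
the regularity assumptions of \cite{CL} and a Lipschitz condition if $k\ge2$.
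The result, Theorem \ref{th:generic}, contains \cite[Theorem 5.1]{CL}. In Section
\ref{sec:rough}, $\xi$ is a common noise, discovered by the agents as time goes
by. Under Lipschitz, boundedness and strict minimality conditions, Theorem
\ref{th:rough} gives a weak equilibrium when $\xi$ is a fractional Brownian
motion of index $\eta<1/2$. Neither the control nor the mean field is relaxed.
The exponent comes from the co-state, which is a conditional expectation: it can
fluctuate like a Brownian motion, but not faster. In Section \ref{sec:sharp} the
co-state cancels a Brownian flow exactly, and no weak equilibrium exists.

Several of our ideas have precedents. The selection rule is the bisection method
based on the topological degree \cite{HS,Ke}. Bielawski and G\'orniewicz
\cite{BG} used the fixed point index to select solutions of implicit differential
equations. Weak equilibria, and their construction by discretizing the common
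noise, come from Carmona, Delarue and Lacker \cite{CDL}. Regularization by
fractional or generic paths is well known for differential equations
\cite{CG,GG}, and our estimate iterates a freezing argument like that of Fournier
and Printems \cite{FP}. Noise has been used to obtain stationary equilibria of
discrete time games \cite{Du} and uniqueness in MFG \cite{De}. Bressan and Nguyen
\cite{BN} use genericity against a different obstruction, the multiplicity of
optimal trajectories. Finally, \cite{FGHT,BHYY} study MFG whose state is driven
by a rough path. Our noise acts on the aggregate instead, and its roughness is
the reason why an equilibrium exists.

\section{Playing Against an Aggregate Flow}\label{sec:model}

\subsection{Modeling the interaction}

The state lies in $\R^d$. The control lies in a metric space $(A,d_A)$ whose
closed balls are compact, and we fix $\alpha_0\in A$. We write $\cP_q$ for the
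probability measures with a finite moment of order $q$, and $\dd_q$ for the
Wasserstein distance. Continuity in a measure refers to $\dd_1$. The first
marginal of $\mu\in\cP_1(\R^d\times A)$ is denoted by $m$.

Let $k\ge0$ be an integer. Given flows $(\mu_t)$ in $\cP_1(\R^d\times A)$ and
$(z_t)$ in $\R^k$, and a terminal distribution $m_T$, an agent controls
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,\alpha_t;\mu_t,z_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\sim\bar m_0,
\end{equation}
and minimizes
\begin{equation}\label{eq:cost}
J(\alpha)=\E\Big[\int_0^TL(t,X_t,\alpha_t;\mu_t,z_t)\,dt+g(X_T,m_T)\Big].
\end{equation}
At equilibrium $\mu_t$ is the law of $(X_t,\alpha_t)$ in the population and
\begin{equation}\label{eq:agg}
z_t=\xi_t+\Psi(t,\mu_t).
\end{equation}
We set
\[
\ell(\alpha;t,x,p,\mu,z)=p\cdot b(t,x,\alpha;\mu,z)+L(t,x,\alpha;\mu,z),
\qquad H(t,x,p;\mu,z)=-\inf_{\alpha\in A}\ell .
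\]
Let $B_R$ be the closed ball of radius $R$, and let
$\cY_R=\cP_2(\R^d\times B_R)$. An element of $\cY_R$ is a joint law of states and
co-states. The following conditions hold throughout the paper.
\begin{enumerate}
\item[(A1)] The maps $b,L,g,\sigma,\Psi$ are continuous, and $|\Psi|\le K$.
\item[(A2)] The function $\ell$ has a unique minimizer
$\alpha^*(t,x,p;\mu,z)$. This minimizer is continuous, and for each $R$ it
satisfies $d_A(\alpha_0,\alpha^*)\le C_R(1+|x|)$ when $|p|\le R$.
\item[(A3)] For each $R$, $t$, $Y\in\cY_R$ and each \emph{fixed} $z$, at most one
$\mu$ satisfies
\begin{equation}\label{eq:frozen}
\mu=\big((x,p)\mapsto(x,\alpha^*(t,x,p;\mu,z))\big)\sharp Y .
\end{equation}
\end{enumerate}

\subsection{Reduction to a finite dimensional equation}

Equation \eqref{eq:frozen} always has a solution. Indeed, consider the measures
with the same first marginal as $Y$ and supported in
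$\{d_A(\alpha_0,\alpha)\le C_R(1+|x|)\}$. They form a convex compact subset of
$\cP_1$, on which Schauder's theorem applies. We call the solution $F(t,Y,z)$ and
put
\[
\Phi(t,Y,z)=\Psi(t,F(t,Y,z)).
\]
If $(t_n,Y_n,z_n)\to(t,Y,z)$ in $[0,T]\times\cY_R\times\R^k$, the measures
$F(t_n,Y_n,z_n)$ are relatively compact by (A2), and their cluster points solve
\eqref{eq:frozen}. So $F$ and $\Phi$ are continuous. The instantaneous equilibria
correspond to the solutions of
\begin{equation}\label{eq:static}
z=\xi_t+\Phi(t,Y,z).
\end{equation}
We make no assumption on this solution set. In Section \ref{sec:rough} we will
need, for each $R$, a constant $\Lambda$, of any size, such that for
$Y,Y'\in\cY_R$
\begin{equation}\label{eq:lip}
|\Phi(t,Y,z)-\Phi(t',Y',z')|\le\Lambda\big(|t-t'|^{1/2}+\dd_2(Y,Y')+|z-z'|\big).
\end{equation}

The next lemma, proved in Appendix \ref{app:frozen}, gives conditions on the data
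for (A3) and \eqref{eq:lip}. Its arguments are known
\cite{CD,CL,K1,LLLM}. For $w=(t,x,p,\mu,z)$ and $w'=(t',x',p',\mu',z')$, let
\[
D(w,w')=|t-t'|^{1/2}+|x-x'|+|p-p'|+\dd_1(m,m')+|z-z'| .
\]

\begin{Lemma}\label{lem:frozen}
Assume {\rm(A1)} and {\rm(A2)}. In {\rm(b)} and {\rm(c)}, assume also that
$|\Psi(t,\mu)-\Psi(t',\mu')|\le C(|t-t'|^{1/2}+\dd_1(\mu,\mu'))$.
\begin{enumerate}
\item[\rm(a)] Suppose that $b=b_0(t,x;\mu,z)+b_1(t,x,\alpha;m,z)$ and that
\[
\int\big(L(t,x,\alpha;\mu,z)-L(t,x,\alpha;\mu',z)\big)\,d(\mu-\mu')(x,\alpha)\ge0
\]
for all $t,z$ and all $\mu,\mu'$ with $m=m'$. Then {\rm(A3)} holds.
\item[\rm(b)] Suppose in addition that, for each $R$, there are
$\lambda_R,C_R>0$ such that for $|p|,|p'|\le R$
\begin{equation}\label{eq:growth}
\ell(\alpha;w)\ge\ell(\alpha^*(w);w)+\lambda_R\,d_A(\alpha,\alpha^*(w))^2,
\end{equation}
\[
|\ell(\alpha;w)-\ell(\alpha';w)-\ell(\alpha;w')+\ell(\alpha';w')|
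\le C_R\,d_A(\alpha,\alpha')\big(D(w,w')+\dd_1(\mu,\mu')\big).
\]
Then \eqref{eq:lip} holds.
\item[\rm(c)] Suppose instead that, for some $\kappa<1$, all $R$ and
$|p|,|p'|\le R$,
\[
d_A(\alpha^*(w),\alpha^*(w'))\le\kappa\,\dd_1(\mu,\mu')+C_RD(w,w').
\]
Then {\rm(A3)} and \eqref{eq:lip} hold.
\end{enumerate}
\end{Lemma}

\paragraph{Two examples.}
Let $A$ be the closed unit ball of $\R^d$, and take
\[
b=\alpha,\qquad L=-\sqrt{1-|\alpha|^2}-\alpha\cdot f(z),\qquad
\Psi(t,\mu)=\int\alpha\,d\mu ,
\]
with $f$ bounded and Lipschitz. This describes herding of arbitrary strength.
Here $H=(1+|p-f(z)|^2)^{1/2}$, and (c) holds with $\kappa=0$.

The interaction can also be infinite dimensional. Suppose that the data depend on
$\mu$ through $m$ and the sequence $S(\mu)=(c_j\int\varphi_j\,d\mu)_{j\ge1}$,
where $\sum c_j^2<\infty$ and the $\varphi_j$ are $1$-Lipschitz and bounded by
$1$. Suppose that the minimizer is Lipschitz in $(t,x,p,m,S)$, for the Hilbert
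norm on $S$, with any constant. Let $\Psi$ consist of the first $k$ coordinates of
$S$, and replace these coordinates by $z$ in the data. Then (c) holds for $k$
large. So only finitely many coordinates need an exogenous flow.

\subsection{Selecting an instantaneous equilibrium}

Let $k\ge1$. Let $\cX$ be the set of pairs $\theta=(y,\phi)$ with $y\in\R^k$ and
$\phi\in C(\R^k;B_K)$, with a metric for locally uniform convergence. Define
\[
Z(\theta)=\{z:\ z=y+\phi(z)\},\qquad
\Gamma_j=\{z:\ \text{some coordinate of $z$ lies in }2^{-j}\mathbb Z\},
\]
\[
\cU_j=\{\theta\in\cX:\ Z(\theta)\cap\Gamma_j=\emptyset\},\qquad
\cU=\bigcap_{j\ge0}\cU_j .
\]
The sets $\cU_j$ decrease. They are open, because $Z(\theta)\subset y+B_K$ and
$\Gamma_j$ is closed.

\begin{Lemma}\label{lem:select}
There are continuous maps $s:\cU\to\R^k$ and $s_n:\cX\to\R^k$ such that
$s(\theta)\in Z(\theta)$ and
\begin{equation}\label{eq:select}
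\theta_n\to\theta\in\cU\quad\Longrightarrow\quad s_n(\theta_n)\to s(\theta).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\theta\in\cU_j$. The map $z\mapsto z-y-\phi(z)$ has a Brouwer degree at $0$
on each open dyadic cube of side $2^{-i}$, $0\le i\le j$. As $\phi$ is bounded,
its degree on a large cube is $1$. Enumerate the dyadic cubes once and for all.
By additivity of the degree, there is a first unit cube $Q_0$ with nonzero
degree, then a first child $Q_1$ of $Q_0$ with nonzero degree, and so on up to
$Q_j$. Let $c_j(\theta)$ be the center of $Q_j$.

For $\theta'$ near $\theta$, the set $Z(\theta')$ stays in a fixed bounded set,
so only finitely many cubes matter. Their degrees are stable under small uniform
perturbations. Hence $c_j$ is locally constant on $\cU_j$. Each $Q_j$ meets
$Z(\theta)$, and
\[
|c_0-y|\le K+\sqrt k,\qquad |c_j-c_{j-1}|\le\sqrt k\,2^{-j}.
\]
So $s=\lim c_j$ is continuous on $\cU$, and $s(\theta)\in Z(\theta)$.

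Let $\chi_{n,j}(\theta)=\min\{1,n\,\mathrm{dist}(\theta,\cX\setminus\cU_j)\}$ and
\[
s_n=y+\chi_{n,0}\,(c_0-y)+\sum_{j\ge1}\chi_{n,j}\,(c_j-c_{j-1}),
\]
where the term of index $j$ is zero outside $\cU_j$. Each term is continuous, and
the series converges uniformly in $(n,\theta)$. If $\theta_n\to\theta\in\cU$ and
$j$ is fixed, then $\chi_{n,j}(\theta_n)=1$ and $c_j(\theta_n)=c_j(\theta)$ for
large $n$. This gives \eqref{eq:select}.
\end{proof}

We extend $s$ to a Borel map by setting $s(y,\phi)=y$ outside $\cU$. If $k=0$,
then $\cX=\cU$ is a single point and $s=s_n=0$.

\section{Existence for a Generic Exogenous Flow}\label{sec:generic}

In this section $\xi\in C([0,T];\R^k)$ is deterministic. With
$a=\frac12\sigma\sigma^T$, the equilibrium is described by
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
(i)&-\partial_tu-\mathrm{tr}(aD^2u)+H(t,x,Du;\mu_t,z_t)=0,\\[2pt]
(ii)&\partial_tm-\sum_{i,j}\partial_{ij}(a_{ij}m)
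-\mathrm{div}\big(mD_pH(t,x,Du;\mu_t,z_t)\big)=0,\\[2pt]
(iii)&m_0=\bar m_0,\qquad u(T,\cdot)=g(\cdot,m_T),\\[2pt]
(iv)&\mu_t=\big(id,\alpha^*(t,\cdot,Du(t,\cdot);\mu_t,z_t)\big)\sharp m_t,\\[2pt]
(v)&z_t=\xi_t+\Psi(t,\mu_t).
\end{array}\right.
\end{equation}
In a solution, $(\mu,z)$ is measurable in time, $(iv)$ holds for all $t$, and
$(v)$ holds for a.e.\ $t$. The density $m$ is bounded, belongs to
$C([0,T];\cP_1)$ and solves $(ii)$ in the sense of distributions. The function
$u$ is continuous, Lipschitz in $x$, and an $L^1$-viscosity solution of $(i)$.
This is the standard notion for Hamiltonians which are measurable in time
\cite{Ba}, and it is the usual one for continuous Hamiltonians.

We use the regularity conditions of \cite{CL}.
\begin{enumerate}
\item[(B1)] The maps $g$ and $\sigma$ are bounded in $C^2$ in $x$, uniformly in
their other variable.
\item[(B2)] The Hamiltonian is convex in $p$ and $C^2$ in $(x,p)$. Its value at
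$p=0$ and its first and second derivatives in $(x,p)$ are uniformly bounded.
\item[(B3)] The measure $\bar m_0\in\cP_2(\R^d)$ has a bounded continuous
density.
\end{enumerate}

\begin{Theorem}\label{th:generic}
Assume {\rm(A1)--(A3)} and {\rm(B1)--(B3)}. If $k\ge2$, assume also that each map
$\Phi(t,Y,\cdot)$ is locally Lipschitz. Then \eqref{eq:system} has a solution for
every $\xi$ in a dense $G_\delta$ subset of $C([0,T];\R^k)$. The restriction of
$(\mu,z)$ to a set of times of full measure is continuous. If $k=0$, this set is
$[0,T]$.
\end{Theorem}

By Lemma \ref{lem:frozen}(a), the case $k=0$ gives \cite[Theorem 5.1]{CL}. We
have spelled out the $C^2$ bound on $H$ assumed there, and two properties used in
its proof: the compactness of the balls of $A$ and the boundedness of $\bar m_0$.

The difficulty is that the law of the states and co-states depends on $\xi$. We
therefore show that a generic flow suits all the candidates at once.

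\begin{Lemma}\label{lem:baire}
Let $k\ge1$, and let $\cK$ be a compact subset of $C([0,T];C(\R^k;B_K))$. If
$k\ge2$, assume that $\phi_t$ is locally Lipschitz for all $\phi\in\cK$ and all
$t$. Then, for $\xi$ in a dense $G_\delta$ set, every $\phi\in\cK$ satisfies
$(\xi_t,\phi_t)\in\cU$ for a.e.\ $t$.
\end{Lemma}

\begin{proof}
The set $N_j=\{(\phi,t,y):(y,\phi_t)\notin\cU_j\}$ is closed in
$\cK\times[0,T]\times\R^k$. Its section at $(\phi,t)$ is
$(id-\phi_t)(\Gamma_j)$. This section is Lebesgue negligible: it is countable if
$k=1$, and a locally Lipschitz image of a null set otherwise. Let
\[
\lambda_j(\xi)=\sup_{\phi\in\cK}\big|\{t:\ (\phi,t,\xi_t)\in N_j\}\big| .
\]
Suppose that the measures $dt\,\delta_{\xi^n_t}(dy)$ converge weakly to $\nu$.
Choose almost maximizers $\phi^n$ and extract a convergent subsequence. The
portmanteau theorem, applied to $\delta_{\phi^n}\otimes dt\,\delta_{\xi^n_t}$,
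gives
\begin{equation}\label{eq:port}
\limsup_n\lambda_j(\xi^n)\le\sup_{\phi\in\cK}(\delta_\phi\otimes\nu)(N_j).
\end{equation}
Taking $\xi^n\to\xi$ uniformly shows that $\lambda_j$ is upper semicontinuous.

Now take $\xi^n_t=\xi_t+\ep(\sin(n\omega_1t),\dots,\sin(n\omega_kt))$, with
rationally independent $\omega_i$. By Weyl's equidistribution theorem,
$\nu=dt\,\nu_t(dy)$, where $\nu_t$ is the law of
$\xi_t+\ep(\sin U_1,\dots,\sin U_k)$ for independent uniform angles $U_i$. This
law has a density, so the right-hand side of \eqref{eq:port} is zero. Thus the
sets $\{\lambda_j<1/l\}$ are open and dense, and Baire's theorem concludes.
\end{proof}

We borrow three facts. The first two are in \cite[proof of Theorem 5.1 and Lemma
5.3]{CL}, and involve the flow only through the bounds (B2). The third is the
stability theorem of \cite{Ba}, in the case we need.
\begin{enumerate}
\item[(F1)] For a continuous flow $(\mu,z)$ and any $m_T$, equation $(i)$ with its
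terminal condition has a unique bounded uniformly continuous viscosity solution.
It satisfies $|u|\le R$, $|Du|\le R$ and $D^2u\le R\,I_d$. The constant $R$ and
the modulus of continuity of $u$ do not depend on $(\mu,z,m_T)$.
\item[(F2)] Let $v$ be a space mollification of a function with these bounds.
Consider the diffusion with drift $-D_pH(t,x,Dv;\mu_t,z_t)$, volatility $\sigma$
and initial law $\bar m_0$. Its law satisfies $\|m_t\|_\infty\le C$,
$\int|x|^2dm_t\le C$ and $\dd_1(m_t,m_{t'})\le C|t-t'|^{1/2}$, where $C$ depends
only on $R$ and the data.
\item[(F3)] Let $u^n$ solve $(i)$ for continuous flows $(\mu^n,z^n)$. If
$u^n\to u$ locally uniformly and $(\mu^n_t,z^n_t)\to(\mu_t,z_t)$ for a.e.\ $t$,
then $u$ is an $L^1$-viscosity solution of $(i)$ for $(\mu,z)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:generic}]
Let $\mathcal Q$ be the set of pairs $(u,m)$ with the bounds and the modulus of
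(F1) and (F2), and with $m_0=\bar m_0$. It is convex. It is compact for locally
uniform convergence of $u$ and convergence of $m$ in $C([0,T];\cP_1)$. It does
not depend on $\xi$. For $(u,m)\in\mathcal Q$, put
\[
Y_t=(id,Du(t,\cdot))\sharp m_t\in\cY_R,\qquad \phi_t=\Phi(t,Y_t,\cdot).
\]
The map $(t,u,m)\mapsto Y_t$ is continuous. Indeed, along a convergent sequence
the gradients converge a.e.\ by semiconcavity, while the densities converge
weakly-$*$ in $L^\infty$ and have bounded second moments. So the paths $\phi$ form
a compact set $\cK$. Fix $\xi$ in the set given by Lemma \ref{lem:baire}; there
is nothing to choose if $k=0$.

Let $\varrho_n$ be mollifiers on $\R^d$. For $(u,m)\in\mathcal Q$, the flows
\[
z_t=s_n(\xi_t,\phi_t),\qquad\mu_t=F(t,Y_t,z_t)
\]
are continuous. Let $\tilde u$ be given by (F1) for $(\mu,z,m_T)$, and $\tilde m$
by (F2) for $v=\varrho_n*u$. The map $(u,m)\mapsto(\tilde u,\tilde m)$ sends
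$\mathcal Q$ into itself. It is continuous, by the stability and uniqueness of
viscosity solutions and of solutions to Lipschitz SDEs. The Schauder--Tychonoff
theorem gives a fixed point $(u^n,m^n)$, with associated
$Y^n,\phi^n,z^n,\mu^n$.

Along a subsequence, $(u^n,m^n)\to(u,m)$ in $\mathcal Q$. Then $Y^n_t\to Y_t$ and
$\phi^n_t\to\phi_t$ for all $t$. Set $z_t=s(\xi_t,\phi_t)$ and
$\mu_t=F(t,Y_t,z_t)$, so that $(iv)$ holds. By the choice of $\xi$, the set
$I=\{t:(\xi_t,\phi_t)\in\cU\}$ has full measure, and $I=[0,T]$ if $k=0$. By Lemma
\ref{lem:select}, on $I$ the flow $(\mu,z)$ is continuous, satisfies $(v)$, and
is the pointwise limit of $(\mu^n,z^n)$.

Now $(i)$ follows from (F3), and $(iii)$ is clear. By semiconcavity,
$D(\varrho_n*u^n)\to Du$ a.e. So the drifts converge boundedly and a.e., while
$m^n\to m$ weakly-$*$ in $L^\infty$. This gives $(ii)$.
\end{proof}

\section{Existence with a Rough Common Noise}\label{sec:rough}

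We now let $\xi$ be a continuous random process with a given law, and we write
$(\cF^\xi_t)$ for its filtration. As in \cite{CDL}, the public information may be
larger than $\cF^\xi_t$, but it must not reveal anything more about the future of
$\xi$.

\begin{Definition}\label{def:weak}
A \emph{weak equilibrium} consists of a probability space with filtrations
$\cF^0_t\subset\cF_t$, of $(\cF^0_t)$-progressive processes $(\xi,\mu,z)$ and of
$(\cF_t)$-progressive processes $(W,X,\alpha)$ with the following properties,
where $\cG_t=\cF^0_t\vee\sigma(X_0,W_r:r\le t)$.
\begin{enumerate}
\item[(E1)] The process $\xi$ has the given law, $W$ is an $(\cF_t)$-Brownian
motion, $X_0\sim\bar m_0$, and $(X_0,W)$ is independent of $\cF^0_T$.
\item[(E2)] For all $t$, the fields $\cF^0_t$ and $\cF^\xi_T$ are independent given
$\cF^\xi_t$, and the fields $\cF_t$ and $\cG_T$ are independent given $\cG_t$.
\item[(E3)] For a.e.\ $t$, almost surely, $\mu_t=\cL(X_t,\alpha_t\,|\,\cF^0_t)$ and
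\eqref{eq:agg} holds.
\item[(E4)] The pair $(X,\alpha)$ solves \eqref{eq:sde}. With
$m_T=\cL(X_T\,|\,\cF^0_T)$ and $(\mu,z)$ held fixed, $\alpha$ is bounded and
minimizes \eqref{eq:cost} among bounded $(\cF_t)$-progressive controls.
\end{enumerate}
\end{Definition}

In place of (B1)--(B3), we make the following assumptions. The diffusion may
vanish and $\bar m_0$ may be singular.
\begin{enumerate}
\item[(C1)] The maps $b,L,g,\sigma$ have bounded, jointly continuous first and
second derivatives in $x$. The map $\sigma$ is bounded and uniformly continuous,
$g(0,\cdot)$ is bounded, and $\bar m_0\in\cP_2(\R^d)$. The drift is uniformly
Lipschitz in $\alpha$. Both $b$ and $L|_{x=0}$ are bounded when $\alpha$ stays in
a bounded set.
\item[(C2)] For each $R$, the map $\alpha^*$ is bounded on $\{|p|\le R\}$, and
\eqref{eq:growth} holds for some $\lambda_R>0$.
\item[(C3)] The Lipschitz estimate \eqref{eq:lip} holds.
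\item[(N$_\eta$)] The paths of $\xi$ are a.s.\ H\"older continuous of every order
below $\eta$. For $r<t$, the law of $\xi_t$ given $\cF^\xi_r$ has a density
bounded by $C(t-r)^{-k\eta}$, with $C$ deterministic.
\end{enumerate}
Inequality \eqref{eq:growth} holds if $A$ is a closed convex subset of a Euclidean
space, $b$ is affine in $\alpha$ and $L$ is uniformly convex in $\alpha$.
Condition (N$_\eta$) holds for $\xi=\ep B^\eta$, where $\ep>0$ and $B^\eta$ is a
$k$-dimensional fractional Brownian motion of Hurst index $\eta$. Indeed, in the
Mandelbrot--Van Ness representation, $B^\eta_t$ is the sum of a term known at
time $r$ and an independent Gaussian vector of covariance $c(t-r)^{2\eta}I_k$.

\begin{Theorem}\label{th:rough}
Assume {\rm(A1)--(A3)}, {\rm(C1)--(C3)}, and {\rm(N$_\eta$)} for some
$\eta\in(0,1/2)$. Then a weak equilibrium exists.
\end{Theorem}

The range of $\eta$ does not depend on $k$, $d$, $T$ or the strength of the
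interaction. To prove the theorem, we solve a discrete game in which $z$ is
chosen by $s_n$, and we show that the co-state has half a derivative in time. Our
first lemma says that such a process is too slow to keep $\xi$ on the
discontinuities of $s$.

\subsection{The noise avoids the discontinuities}

\begin{Lemma}\label{lem:avoid}
Let $k\ge1$ and $0<\eta<1/2$. Let $\xi$ be adapted to a filtration $(\cF^0_t)$
and satisfy {\rm(N$_\eta$)} with $\cF^0_r$ in place of $\cF^\xi_r$. Let $(\phi_t)$
be a progressive process of $\Lambda$-Lipschitz maps from $\R^k$ to $B_K$ such
that
\begin{equation}\label{eq:half}
\E\int_\delta^T\|\phi_t-\phi_{t-\delta}\|_\infty^2\,dt\le C\delta
\qquad(0<\delta<T).
\end{equation}
Then $(\xi_t,\phi_t)\in\cU$, $dt\otimes\PP$-a.e.
\end{Lemma}

\begin{proof}
Fix $\gamma\in(\eta,1/2)$. Then fix $\eta'\in(0,\eta)$ so close to $\eta$ that
\[
c:=k\,\frac{\gamma-\eta}{\gamma-\eta'}-(k-1)>0 .
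\]
Let $q=\gamma/\eta'>1$ and $\delta_i=2^{-q^i}$, so that
$\delta_{i+1}^{\eta'}=\delta_i^\gamma$. By \eqref{eq:half},
\[
\sum_{i:\,\delta_i<T}\delta_i^{-2\gamma}\,
\E\int_{\delta_i}^T\|\phi_t-\phi_{t-\delta_i}\|_\infty^2\,dt<\infty .
\]
Moreover $\xi$ is H\"older of some order larger than $\eta'$. So, for a.e.\ $t$,
almost surely, all large $i$ satisfy
\begin{equation}\label{eq:good}
\|\phi_t-\phi_{t-\delta_i}\|_\infty\le\delta_i^\gamma,\qquad
|\xi_t-\xi_{t-\delta_{i+1}}|\le\delta_i^\gamma .
\end{equation}
Fix such a $t>0$. Take $i_0$ such that $\delta_i<t$ and
$\delta_{i+1}\le\delta_i/2$ for $i\ge i_0$. Let $\Sigma$ be a compact subset of a
hyperplane. Let $E$ be the event that \eqref{eq:good} holds for all $i\ge i_0$ and
that $Z(\xi_t,\phi_t)$ meets $\Sigma$. Since $\bigcup_j\Gamma_j$ is a countable
union of such sets $\Sigma$, it suffices to show that $\PP(E)=0$.

For $z'\in\R^k$, consider the event
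\[
E_i(z')=\big\{|z'-\phi_{t-\delta_i}(z')-\xi_{t-\delta_{i+1}}|
\le(3+\Lambda)\delta_i^\gamma\big\}\in\cF^0_{t-\delta_{i+1}} .
\]
The density bound gives
$\PP(E_i(z')\,|\,\cF^0_{t-\delta_i})\le C\delta_i^{k(\gamma-\eta)}$. We condition
successively and use $q/(q-1)=\gamma/(\gamma-\eta')$ to get
\[
\PP\Big(\bigcap_{i=i_0}^nE_i(z')\Big)
\le\prod_{i=i_0}^nC\delta_i^{k(\gamma-\eta)}
\le C_{i_0}C^n\,\delta_n^{k\gamma(\gamma-\eta)/(\gamma-\eta')} .
\]
Choose a deterministic $\delta_n^\gamma$-net of $\Sigma$ with at most
$C_\Sigma\,\delta_n^{-\gamma(k-1)}$ points. On $E$, some $z\in\Sigma$ satisfies
$z=\xi_t+\phi_t(z)$. Let $z'$ be a point of the net with
$|z-z'|\le\delta_n^\gamma$. By \eqref{eq:good} and the Lipschitz bound,
$E_i(z')$ occurs for all $i_0\le i\le n$. Therefore
\[
\PP(E)\le C_\Sigma C_{i_0}C^n\,\delta_n^{c\gamma}
=C_\Sigma C_{i_0}C^n\,2^{-c\gamma q^n}\longrightarrow0 .\qedhere
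\]
\end{proof}

\subsection{A discrete game}

Take independent $\xi$, $X_0$ and $W$ with the required laws. Let $N=2^n$,
$h=T/N$ and $t_i=ih$. Let $\pi_n$ clip each coordinate of a vector to
$[-1/h,1/h]$ and round it toward zero to a point of $h\mathbb Z$. Set
\[
\xi^n_i=\pi_n(\xi_{t_i}),\qquad X^n_0=\pi_n(X_0),\qquad
w_i=\pi_n(W_{t_{i+1}}-W_{t_i}).
\]
The $w_i$ are independent and centered, and $\E|w_i|^r\le C_rh^{r/2}$. We denote
by $\xi^n$ and $W^n$ the linear interpolations of the $\xi^n_i$ and of the sums
$\sum_{l<i}w_l$. They converge uniformly in probability to $\xi$ and $W$; for
$W^n$, note that the rounding errors are independent, centered and of variance
$O(h^2)$. The public and the individual information are the finite fields
\[
\cH^0_i=\sigma(\xi^n_0,\dots,\xi^n_i),\qquad
\cH_i=\cH^0_i\vee\sigma(X^n_0,w_0,\dots,w_{i-1}),
\]
whose null atoms we discard.

A \emph{strategy} is a sequence $(\alpha_i)_{i<N}$, adapted to $(\cH_i)$, in the
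closed ball $A_n$ of center $\alpha_0$ and radius $n$. Let $(\mu_i,z_i)$ be
adapted to $(\cH^0_i)$, and let $m_T$ be $\cH^0_N$-measurable. The state starts
from $X^n_0$, and the dynamics and the cost are
\begin{equation}\label{eq:scheme}
\begin{gathered}
X_{i+1}=X_i+h\,b(t_i,X_i,\alpha_i;\mu_i,z_i)+\sigma(t_i,X_i)w_i,\\
J^n(\alpha)=\E\Big[\sum_{i<N}hL(t_i,X_i,\alpha_i;\mu_i,z_i)+g(X_N,m_T)\Big].
\end{gathered}
\end{equation}
Let $V_i(x)$ be the expected remaining cost given $\cH_i$ when the state is reset
to $x$ at step $i$, the random variables $\alpha_l$ being unchanged. Define the
co-states
\[
p_i=DV_i(X_i),\qquad P_i=\E[p_{i+1}\,|\,\cH_i]\ \ (i<N),\qquad P_N=p_N .
\]

\begin{Lemma}\label{lem:costate}
There are constants $R$, $C$ and $n_0$, depending only on the data, with the
following properties.
\begin{enumerate}
\item[\rm(a)] For every strategy, $|P_i|\le R$, and the step process equal to $P_i$
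on $[t_i,t_{i+1})$ satisfies $\E\int_\delta^T|P_t-P_{t-\delta}|^2dt\le C\delta$.
\item[\rm(b)] If $n\ge n_0$, every optimal strategy satisfies
$\alpha_i=\alpha^*(t_i,X_i,P_i;\mu_i,z_i)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Differentiate \eqref{eq:scheme} twice with respect to the starting point. Each
$w_l$ is centered and independent of $\cH_l$. So (C1) and Gronwall's lemma bound
the conditional fourth moment of the first derivative, and then the conditional
second moment of the second derivative. Hence $|DV_i|+|D^2V_i|\le R$, where $R$
depends only on $T$, the dimensions and the bounds on the $x$-derivatives.

(a) With the coefficients evaluated at step $i$, the chain rule gives
\[
p_i=hD_xL+\E\big[(I_d+hD_xb+D_x(\sigma w_i))^Tp_{i+1}\,\big|\,\cH_i\big].
\]
Let $\Delta_i=p_{i+1}-P_i$, which is a martingale increment, and $r_i=p_i-P_i$.
As $w_i$ is centered,
\[
|r_i|\le Ch+C\sqrt h\;\E\big[|\Delta_i|^2\,\big|\,\cH_i\big]^{1/2}.
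\]
Consequently
\begin{align*}
\E|\Delta_i|^2=\E|p_{i+1}|^2-\E|P_i|^2
&\le\E|p_{i+1}|^2-\E|p_i|^2+2R\,\E|r_i|\\
&\le\E|p_{i+1}|^2-\E|p_i|^2+Ch+\tfrac12\E|\Delta_i|^2 .
\end{align*}
Summing gives $\sum\E|\Delta_i|^2\le C$, and then $\sum\E|r_i|^2\le Ch$. Since
$P_{i+1}-P_i=\Delta_i-r_{i+1}$, orthogonality and the Cauchy--Schwarz inequality
give
\[
h\sum_i\E|P_{i+l}-P_i|^2\le2hl\sum_i\E|\Delta_i|^2+2hl^2\sum_i\E|r_i|^2\le C\,lh .
\]
This is the claim for $\delta=lh$. Between two such values the integral is affine
in $\delta$.

(b) Let $\hat\alpha=\alpha^*(t_i,X_i,P_i;\mu_i,z_i)$. By (C2), it lies in $A_n$ for
large $n$. Replace $\alpha_i$ by $\hat\alpha$ and keep the other controls. This
moves $X_{i+1}$ by $hv$, where $v$ is $\cH_i$-measurable and
$|v|\le Cd_A(\alpha_i,\hat\alpha)$. By Taylor's formula for $V_{i+1}$ and
\eqref{eq:growth}, the cost changes by at most
\[
h\,\E\big[\ell(\hat\alpha)-\ell(\alpha_i)\big]+Rh^2\,\E|v|^2
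\le(-\lambda_Rh+Ch^2)\,\E\,d_A(\alpha_i,\hat\alpha)^2,
\]
where $\ell$ is evaluated at $(t_i,X_i,P_i,\mu_i,z_i)$. For small $h$, optimality
forces $\alpha_i=\hat\alpha$.
\end{proof}

For fixed $n$, all the states lie in a ball $B_\rho$ which depends neither on the
strategy nor on $(\mu,z)$. An \emph{environment} is a sequence $Y=(Y_i)_{i\le N}$
of probability measures on $B_\rho\times B_R$, adapted to $(\cH^0_i)$. It defines
\begin{equation}\label{eq:env}
z_i=s_n\big(\xi^n_i,\Phi(t_i,Y_i,\cdot)\big),\qquad\mu_i=F(t_i,Y_i,z_i),\qquad
m_T=\text{first marginal of }Y_N .
\end{equation}

\begin{Lemma}\label{lem:discrete}
There are an environment $Y$ and a probability $\nu$ on its optimal strategies
such that $Y_i=\cL(X_i,P_i\,|\,\cH^0_i)$ for all $i$, when the strategy is drawn
from $\nu$ independently of $(\xi,X_0,W)$.
\end{Lemma}

\begin{proof}
The strategies form a compact metric space. So the pairs $(Y,\nu)$ form a compact
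convex set for weak convergence. The cost and the variables $(X_i,P_i)$ are
continuous in $(Y,\alpha)$. To $(Y,\nu)$, associate the pairs $(Y',\nu')$ such
that $Y'_i=\int\cL(X_i,P_i\,|\,\cH^0_i)\,\nu(d\alpha)$ and $\nu'$ is carried by the
strategies optimal for $Y$. This correspondence has a closed graph and nonempty
convex values. The Kakutani--Fan--Glicksberg theorem gives a fixed point.
\end{proof}

We mark this discrete equilibrium with a superscript $n$. We interpolate $X^n$
linearly, and we view $P^n,\alpha^n,Y^n,\mu^n,z^n$ as step processes. Controls
and flows $(\mu,z)$ carry the topology of convergence in Lebesgue measure on
$[0,T]$. The following stability property is proved in Appendix \ref{app:euler}.

\begin{Lemma}\label{lem:euler}
Let $\beta^n$ be strategies, possibly drawn independently at random, with values
in a fixed compact set. Assume that $(X^n_0,W^n,\beta^n,\mu^n,z^n,m^n_T)$
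converges in law to $(X_0,W,\beta,\mu,z,m_T)$, where $W$ is a Brownian motion for
a filtration to which $X_0$ and the progressive process $(\beta,\mu,z)$ are
adapted. Then the discrete states converge in law, jointly with these variables,
to the solution $X^\beta$ of \eqref{eq:sde}, and $J^n(\beta^n)\to J(\beta)$.
Moreover $X^\beta$ is a measurable function of $(X_0,W,\beta,\mu,z)$, and
$J(\beta)$ depends only on the law of $(X_0,W,\beta,\mu,z,m_T)$.
\end{Lemma}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem \ref{th:rough}]
\emph{Step 1: compactness.} Let $S$ be the Polish space of paths $(X,P,W)$ with
$X,W$ continuous and $P\in L^2([0,T];B_R)$. The stopping map
$(X,P,W)\mapsto(X_{\cdot\wedge t},P\mathbf 1_{[0,t]},W_{\cdot\wedge t})$ is
continuous. We write $\cC_t$ for the field which it generates, and $M^t$ for the
image of a measure $M$ under it. Let
\[
M^n=\cL(X^n,P^n,W^n\,|\,\cH^0_N).
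\]
The initial state, the $w_i$ and the draw of the strategy are independent of
$\xi$. So $(M^n)^t$ is $\cH^0_i$-measurable for $t<t_{i+1}$, and $Y^n_i$ is the
law of $(X_i,P_i)$ under $M^n$. In particular, \eqref{eq:env} expresses
$(\mu^n,z^n,m^n_T)$ as a function of $(\xi^n,M^n)$.

By Lemma \ref{lem:costate}(b) and (C2), the controls $\alpha^n$ stay in a fixed
compact set, so the drifts are bounded. Under almost every realization of $M^n$,
the increments of $X$ and $W$ over a time $\delta$ therefore have fourth moments
at most $C\delta^2$, and $\sup_t|X_t|$ has a second moment at most $C$. By Lemma
\ref{lem:costate}(a), $\E\|P^n\|^2_{H^{1/4}(0,T)}$ is bounded, and $H^{1/4}$
embeds compactly in $L^2$. Hence the measures $\E M^n$ are tight on $S$, and so
the random measures $M^n$ are tight. Along a subsequence, $(\xi,\xi^n,M^n)$
converges in law to some $(\xi,\xi,M)$. By Skorokhod's theorem we may assume that
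$(\xi^n,M^n)\to(\xi,M)$ a.s.\ on a space $(\Omega^0,\PP^0)$.

\emph{Step 2: information.} On $\Omega^0\times S$, define
\[
\PP(d\omega^0,d\omega)=\PP^0(d\omega^0)M(\omega^0;d\omega),\qquad
\cF^0_t=\sigma(\xi_{\cdot\wedge t},M^t),\qquad\cF_t=\cF^0_t\otimes\cC_t .
\]
Under $M^n$, the pair $(X_0,W)$ has the law of $(X^n_0,W^n)$, and the increments
of $W$ after a grid time $t$ are independent of $\cC_t$. These properties pass to
the limit. So, under almost every realization of $M$, we have $X_0\sim\bar m_0$
and $W$ is a $(\cC_t)$-Brownian motion. This proves (E1).

Let $f$ and $\psi$ be bounded and continuous, and write
$f_t(\xi)=\E[f(\xi)\,|\,\cF^\xi_t]$. On the original space $(M^n)^t$ is
$\cF^\xi_t$-measurable, so
\[
\E\big[(f(\xi)-f_t(\xi))\,\psi(\xi_{\cdot\wedge t},(M^n)^t)\big]=0 .
\]
The law of $\xi$ is fixed. We may thus approximate $f_t$ in $L^1$ by bounded
continuous functions and pass to the limit. This is the first half of (E2).

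For the second half, let $C\in\cC_t$ and $V=\PP(C\,|\,\cG_t)$. Let $\psi_1$ be a
bounded function of $(X_0,W_{\cdot\wedge t})$. The variable
$\int(\mathbf 1_C-V)\psi_1\,dM$ is $\cF^0_t$-measurable and orthogonal to all
bounded $\cF^0_t$-measurable variables, so it vanishes. If $\psi_2$ is a bounded
function of the increments of $W$ after $t$, independence under $M$ then gives
$\int(\mathbf 1_C-V)\psi_1\psi_2\,dM=0$ a.s. Hence $V=\PP(C\,|\,\cG_T)$, which
proves (E2).

\emph{Step 3: convergence of the mean field.} Represent $P\in L^2$ by
$P_t=\lim_ll\int_{t-1/l}^tP$ where this limit exists, and by $0$ elsewhere. This
version is $(\cC_t)$-progressive. So the law $Y_t\in\cY_R$ of $(X_t,P_t)$ under $M$
is $(\cF^0_t)$-progressive, and $Y_t=\cL(X_t,P_t\,|\,\cF^0_t)$. Step 1, Lemma
\ref{lem:costate}(a) and lower semicontinuity give
\[
\E\int_\delta^T\dd_2(Y_t,Y_{t-\delta})^2dt
\le\E\int_\delta^T\big(|X_t-X_{t-\delta}|^2+|P_t-P_{t-\delta}|^2\big)dt\le C\delta .
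\]
By (C3), the maps $\phi_t=\Phi(t,Y_t,\cdot)$ satisfy \eqref{eq:half}. By (E2), the
density bound in (N$_\eta$) holds given $\cF^0_r$. Lemma \ref{lem:avoid} shows
that $(\xi_t,\phi_t)\in\cU$ a.e.; this is trivial if $k=0$. Define
\[
z_t=s(\xi_t,\phi_t),\qquad\mu_t=F(t,Y_t,z_t),\qquad
\alpha_t=\alpha^*(t,X_t,P_t;\mu_t,z_t).
\]
The control $\alpha$ is bounded. Property (E3) follows from \eqref{eq:frozen} and
from $z_t\in Z(\xi_t,\phi_t)$.

For a.e.\ $\omega^0$, we can couple paths of law $M^n$ so that they converge a.s.\
in $S$. With the moment bounds, this gives $m^n_T\to m_T$ and
$\int_0^T\dd_1(Y^n_t,Y_t)\,dt\to0$. Along a further subsequence, $Y^n_t\to Y_t$ for
a.e.\ $(t,\omega^0)$. The continuity of $\Phi$ and $F$, together with
\eqref{eq:select} and \eqref{eq:env}, now yields
\[
(\mu^n_t,z^n_t)\to(\mu_t,z_t)\qquad\text{for a.e. }(t,\omega^0).
\]
By Lemma \ref{lem:costate}(b) and the continuity of $\alpha^*$, in the same
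coupling $\alpha^n\to\alpha$ in measure. Thus
$(\xi^n,M^n,X^n,W^n,\alpha^n,\mu^n,z^n,m^n_T)$ converges in law to
$(\xi,M,X,W,\alpha,\mu,z,m_T)$. By Lemma \ref{lem:euler}, $X=X^\alpha$ and
$J^n(\alpha^n)\to J(\alpha)$.

\emph{Step 4: optimality.} The field $\cG_t$ is generated by
$\Theta_t=(\xi_{\cdot\wedge t},M^t,X_0,W_{\cdot\wedge t})$. Define $\Theta^n_t$
likewise in the discrete game; it is $\cH_i$-measurable for $t=t_i$. Let
$(\tau_j)$ be one of our time grids. Suppose first that
$\beta=f_j(\Theta_{\tau_j})$ on $(\tau_j,\tau_{j+1}]$, where $f_j$ takes finitely
many values and is a.s.\ continuous at $\Theta_{\tau_j}$. For large $n$, the values
$f_j(\Theta^n_{\tau_j})$ define a strategy $\beta^n$, and
$J^n(\alpha^n)\le J^n(\beta^n)$. Lemma \ref{lem:euler} gives
$J(\alpha)\le J(\beta)$.

By Gronwall's lemma, $J$ is continuous for the convergence in
$dt\otimes\PP$-measure of uniformly bounded controls. Every Borel set is
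approximated in probability by sets with negligible boundary. So the inequality
extends to all finite-valued $(\cG_t)$-adapted step controls on our grids.

Next let $\beta$ be a finite-valued $(\cF_t)$-adapted step control, with values
$\beta_j$. By (E2), the law of $(\beta_0,\dots,\beta_j)$ given $\cG_T$ is
$\cG_{\tau_j}$-measurable. Sample these values one after the other, using a vector
$U$ of independent uniform variables. We obtain controls $\beta^u$, which are
$(\cG_t)$-adapted for each fixed $u$, such that $\beta^U$ and $\beta$ have the same
law given $\cG_T$. By the last statement of Lemma \ref{lem:euler},
\[
J(\beta)=\int J(\beta^u)\,du\ge J(\alpha).
\]
Finally, every bounded progressive control is a limit in measure of uniformly
bounded step controls of this kind. This proves (E4).
\end{proof}

\section{A Brownian Noise Is Not Rough Enough}\label{sec:sharp}

\begin{Proposition}\label{prop:sharp}
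Let $\ep>0$, and let $B$ be a real Brownian motion. There are data satisfying
{\rm(A1)--(A3)} and {\rm(C1)--(C3)}, with $k=1$ and $d=3$, for which the game with
$\xi=\ep B$ has no weak equilibrium.
\end{Proposition}

The process $\ep B$ satisfies (N$_{1/2}$). By Theorem \ref{th:rough}, the same
data have an equilibrium for every fractional noise of smaller index. The
construction rests on a steering rule which no planar path can follow. We
identify $\R^2$ with $\mathbb C$, write $v^*$ for the conjugate of $v$, and set
$\rho(x)=\min\{|x|,1\}$.

\begin{Lemma}\label{lem:trap}
There is a function $\zeta:[0,\infty)\times\mathbb C\to[-10,10]$, with $\rho\zeta$
Lipschitz, which has the following property. For no $\tau>0$ is there a
measurable $z:[0,\tau]\to\R$ such that the path $x_t=\int_0^te^{iz_r}dr$ satisfies
$z_t=\zeta(t,x_t)$ for a.e.\ $t$ with $x_t\ne0$.
\end{Lemma}

\begin{proof}
For $|v|=1$, let
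\[
\vartheta(r)=4\pi\,\mathrm{dist}(r,\mathbb Z),\qquad
G(r,v)=\vartheta(r)+\mathrm{Im}\big(v^*e^{i\vartheta(r)}\big).
\]
Over one period, $\vartheta$ is uniformly distributed on $[0,2\pi]$. Hence, for
every $v$,
\[
\int_0^1\mathrm{Re}\big(v^*e^{iG(r,v)}\big)dr
=\frac1{2\pi}\int_0^{2\pi}\cos(r+\sin r)\,dr
=-\frac1{2\pi}\int_0^{2\pi}\sin r\,\sin(\sin r)\,dr=:-c_0<0 .
\]
The integrand on the left is $2$-Lipschitz in $v$. Fix $N>2/c_0$. Let $\psi$ be a
Lipschitz function with values in $[0,1]$, equal to $1$ on $[1,2]$ and supported
in $[3/4,3]$. Set $\zeta(t,0)=0$ and
\[
\zeta(t,x)=\sum_{j\ge1}\psi(4^j|x|)\,G(N4^jt,x/|x|).
\]
The supports of the terms have disjoint interiors, so $|\zeta|\le2\pi+1$. On the
$j$-th support, $\zeta$ has a Lipschitz constant $O(4^j)$ and $\rho=O(4^{-j})$. So
$\rho\zeta$ is Lipschitz.

Suppose that $z$ exists. The path $x$ has unit speed, so it leaves the origin. For
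some $j\ge1$ there is then a time interval on which $|x|$ goes from $4^{-j}$ to
$2\cdot4^{-j}$ and stays between these values. On this interval, with
$v_t=x_t/|x_t|$,
\[
\frac{d}{dt}|x_t|=\mathrm{Re}\big(v_t^*e^{iG(N4^jt,v_t)}\big)\quad\text{a.e.}
\]
Cut the interval into periods of length $l=4^{-j}/N$ and a shorter remainder.
During a period $v_t$ moves by at most $1/N$, so the increment of $|x|$ is at most
$l(-c_0+2/N)<0$. During the remainder it is at most $l<4^{-j}$. The total
increment is less than $4^{-j}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The state is $(x,y)\in\mathbb C\times\R$. Take $T=2$, $A=[-10,10]^2$, $\sigma=0$,
$g=0$ and any centered $\bar m_0\in\cP_2$. Let $[z]$ be the projection of $z$ on
$[-10,10]$. Let $\chi$ be a bounded Lipschitz function equal to $\arcsin$ on
$[-1/2,1/2]$, and let $c(t)=\int_t^2e^{-\ep^2(r-t)/2}dr$. Bars denote means under
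$\mu$. Define
\begin{gather*}
\Psi(t,\mu)=(1-\rho(\bar x))\,\bar\alpha_1+\rho(\bar x)\,\zeta(t,\bar x)
+\chi\big(\bar\alpha_2/c(t\wedge1)\big),\\
b=(e^{iz},\alpha_2),\qquad
L=\tfrac12(\alpha_1-[z])^2+\tfrac12\alpha_2^2+y\sin\big(z-\Psi(t,\mu)\big).
\end{gather*}
The map $\Psi$ is bounded and Lipschitz. The minimizer is
$\alpha^*=([z],[-p_y])$, where $p_y$ is the last coordinate of $p$. So (A1), (A2),
(C1) and (C2) hold, and Lemma \ref{lem:frozen}(c) gives (A3) and (C3).

Suppose that a weak equilibrium exists. By \eqref{eq:agg}, the last term of $L$
equals $y\sin\xi_t$. By (E1) and (E2),
\[
\E\Big[\int_t^2\sin\xi_r\,dr\,\Big|\,\cF_t\Big]
=\E\Big[\int_t^2\sin\xi_r\,dr\,\Big|\,\cF^\xi_t\Big]=c(t)\sin\xi_t .
\]
Fubini's theorem then shows that, up to a constant, the cost of a control $\beta$
is
\[
\E\int_0^2\Big(\tfrac12(\beta_{1,t}-[z_t])^2+\tfrac12\beta_{2,t}^2
+\beta_{2,t}\,c(t)\sin\xi_t\Big)dt .
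\]
Hence $\alpha_t=([z_t],-c(t)\sin\xi_t)$ a.e. This control is $\cF^0_t$-measurable,
so it equals its mean under $\mu_t$. Also $\bar x_t=\int_0^te^{iz_r}dr$.

Let $\tau=1\wedge\inf\{t:|\xi_t|\ge\pi/6\}$, which is positive. Before $\tau$, the
last term of $\Psi(t,\mu_t)$ equals $-\xi_t$: the agents cancel the noise. So
\eqref{eq:agg} becomes
\[
z_t=(1-\rho(\bar x_t))\,[z_t]+\rho(\bar x_t)\,\zeta(t,\bar x_t)
\qquad\text{for a.e. }t<\tau .
\]
The right-hand side lies in $[-10,10]$, so $[z_t]=z_t$. Therefore
$z_t=\zeta(t,\bar x_t)$ for a.e.\ $t<\tau$ with $\bar x_t\ne0$. This contradicts
Lemma \ref{lem:trap}.
\end{proof}

\begin{Remark}
Remove $y$, $\alpha_2$ and $\chi$ from this example, and let $\bar m_0$ be a
standard Gaussian. Then $H=-p\cdot e^{iz}$, and the assumptions of Theorem
\ref{th:generic} hold. In any solution, $m_t$ is the translate of $\bar m_0$ by
$\int_0^te^{iz_r}dr$. The end of the proof above shows that \eqref{eq:system} has
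no solution for $\xi=0$. So Theorem \ref{th:generic} cannot hold for every flow.
\end{Remark}

\section{Conclusion}

In the existence theorem for MFG of controls, monotonicity and separation can be
dropped for finitely many bounded aggregates, if these aggregates include an
irregular exogenous flow. Under the regularity assumptions above, a generic
continuous flow is enough. So is a fractional common noise of any positive size
and of index below $1/2$, while a Brownian noise can be cancelled by the agents.

We have not addressed uniqueness, the adaptedness of the equilibrium to the noise
alone, or Hurst indices above $1/2$. As in \cite[Section 5]{CL}, our bounds exclude
linear-quadratic trading models.

\appendix
\section{Proof of Lemma \ref{lem:frozen}}\label{app:frozen}

Let $\mu$ and $\mu'$ solve \eqref{eq:frozen} for $(t,Y,z)$ and $(t',Y',z')$. Let
$(X,P)$ and $(X',P')$ be a $\dd_2$-optimal coupling of $Y$ and $Y'$. Put
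\[
w=(t,X,P,\mu,z),\quad w'=(t',X',P',\mu',z'),\quad
\alpha=\alpha^*(w),\quad\alpha'=\alpha^*(w'),
\]
and $\epsilon=|t-t'|^{1/2}+\dd_2(Y,Y')+|z-z'|$. Then
$\E D(w,w')^2\le C\epsilon^2$ and
\[
\dd_1(\mu,\mu')\le\epsilon+\E\,d_A(\alpha,\alpha').
\]
For (A3) we must show that $\alpha=\alpha'$ a.s.\ when $\epsilon=0$. For
\eqref{eq:lip} it suffices to show that $\E\,d_A(\alpha,\alpha')\le C\epsilon$.

In case (c), $\E\,d_A(\alpha,\alpha')\le\kappa\,\E\,d_A(\alpha,\alpha')+C\epsilon$,
which gives both claims.

In cases (a) and (b), let $\tilde\mu=\cL(X,\alpha')$,
$\tilde w=(t,X,P,\tilde\mu,z)$ and
$\Delta(\cdot)=\ell(\alpha';\cdot)-\ell(\alpha;\cdot)$. The measures $\mu$ and
$\tilde\mu$ have the same first marginal. So the drift terms cancel in
$\Delta(w)-\Delta(\tilde w)$, and monotonicity gives
\[
\E[\Delta(w)-\Delta(\tilde w)]\le0 .
\]
By minimality, $\Delta(w)\ge0\ge\Delta(w')$, with strict inequalities where
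$\alpha\ne\alpha'$. If $\epsilon=0$, then $\tilde w=w'$, so $\alpha=\alpha'$ a.s.
This proves (a). In case (b), since $\dd_1(\tilde\mu,\mu')\le\epsilon$,
\[
2\lambda_R\,\E\,d_A(\alpha,\alpha')^2\le\E[\Delta(w)-\Delta(w')]
\le\E[\Delta(\tilde w)-\Delta(w')]
\le C\epsilon\,\big(\E\,d_A(\alpha,\alpha')^2\big)^{1/2},
\]
and the claim follows.\qed

\section{Proof of Lemma \ref{lem:euler}}\label{app:euler}

Let $\delta=T2^{-j}$ and $\underline r=\delta\lfloor r/\delta\rfloor$. Define
$X^\delta=\mathcal E^\delta(X_0,W,\beta,\mu,z)$ by
\[
X^\delta_t=X_0+\int_0^tb(r,X^\delta_{\underline r},\beta_r;\mu_r,z_r)\,dr
+\int_0^t\sigma(\underline r,X^\delta_{\underline r})\,dW_r .
\]
The last integral is a finite sum, so $\mathcal E^\delta$ is defined path by path.
Let $\mathcal E^\delta_n$ be the same map with the time argument of $b$ replaced by
$h\lfloor r/h\rfloor$. The drift is bounded and continuous for controls in a
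compact set. By induction on the intervals and dominated convergence,
$\mathcal E^\delta_n(v_n)\to\mathcal E^\delta(v)$ uniformly on $[0,T]$ whenever
$v_n\to v$. So $X^{n,\delta}=\mathcal E^\delta_n(X^n_0,W^n,\beta^n,\mu^n,z^n)$
converges in law to $X^\delta$, jointly with the other variables.

Let $\hat X^n$ be the interpolated discrete state for $\beta^n$, and let
$\omega_\sigma$ be the modulus of continuity of $\sigma$. The increments of
$X^\beta$ and $\hat X^n$ over a time at most $\delta$ have second moments at most
$C\delta$, and the coefficients are Lipschitz in $x$. For $h\le\delta$, the
inequalities of Doob and Gronwall give
\[
\E\sup_t|X^\beta_t-X^\delta_t|^2+\E\sup_t|\hat X^n_t-X^{n,\delta}_t|^2
\le C\big(\delta+\omega_\sigma(\delta)^2\big).
\]
Letting $n\to\infty$ and then $\delta\to0$ proves the joint convergence in law.
The approximation of $X^\beta$ by the maps $\mathcal E^\delta$ also proves the
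last statement of the lemma. Finally, the realized costs converge along convergent
paths, by dominated convergence. They are bounded by $C(1+\sup_t|\hat X^n_t|)$,
which is bounded in $L^2$. Hence $J^n(\beta^n)\to J(\beta)$.\qed

\end{document}
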